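# Linear Bandits Beyond Ellipsoids: Gaussian Width, Cotype and Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tight regret lower bounds for stochastic linear bandits are usually built by hand, one action set at a time. We prove a lower bound that applies to every compact action set. It is the Gaussian width of a cap of the set under the best design, divided by a cotype parameter. This parameter is bounded independently of the dimension unless the symmetrized cap projects onto a body close to a high-dimensional cross-polytope. A phased algorithm attains the largest cap width, with no logarithm in the leading term.

On every strongly convex set we determine the minimax regret over $\|\theta\|\le B$ in all regimes. Up to factors polynomial in the curvature constant, it is $\min(BT,\ \sigma w\sqrt T+dB)$, where $w$ is the Gaussian width. An explore-then-commit algorithm attains it without knowing $B$. Centered ellipsoids have $w$ of order $d$, but $w$ can be polynomially smaller.

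The cotype hypothesis cannot be weakened: the width bounds the regret from below on all finite-dimensional subspaces of a Banach space of parameters if and only if that space has finite cotype. The lower bounds are proved by restarting the algorithm on its own posterior residual.

## 1 Introduction

### 1.1 Model

The action set $\mathcal X\subset\mathbb R^d$ is known and compact, spans $\mathbb R^d$, and has at least two points. Its convex hull is $K$. In round $t$ the learner plays $x_t\in\mathcal X$ and observes $y_t=x_t^\top\theta+z_t$. The $z_t$ are independent, centered and subgaussian with variance proxy $\sigma^2>0$. Let $h(\theta)=\max_{x\in\mathcal X}x^\top\theta$, and let $x^\star(\theta)$ be a maximizer. Gaps and regret are
$$\Delta_\theta(x)=h(\theta)-x^\top\theta,\qquad R_T(\theta)=\mathbb E\sum_{t=1}^T\Delta_\theta(x_t).$$

A compact set $C$ defines a seminorm on parameters,
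$$\|v\|_C=\tfrac12\max_{x,x'\in C}(x-x')^\top v .$$
We write $\|v\|=\|v\|_K$, so that $\Delta_\theta\le2\|\theta\|$. The Euclidean norm is $|v|$.

Let $R^\star_T(B)$ be the minimax regret over $\|\theta\|\le B$ and over admissible noise. Let $r_T^\star(B)$ be the corresponding minimax simple regret, which is the expected gap of an action recommended after $T$ observations. Recommending one of the first $n$ actions uniformly at random shows that
$$R_T^\star(B)\ge n\,r^\star_{n-1}(B)\ge n\,r^\star_n(B)\qquad(1\le n\le T).\tag{1}$$
The symbols $O$ and $\Omega$ hide universal constants only.

### 1.2 Our contribution

Zhang, Hadiji and Combes (2025) showed that the minimax regret on an ellipsoid has order $\min(BT,\sigma d\sqrt T+dB)$. We ask which geometric quantity replaces the leading factor $d$ on other sets.

Section 1.3 attaches to each cap $C$ of $K$ a Gaussian width $w(C)\le d$ and a cotype number $N(C)$. Put $w=w(K)$ and $W=\sup_Cw(C)$. There are three main results.

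**Every action set.** For all $\mathcal X$ and $B>0$, Corollary 3.1 gives
$$\frac1{320}\sup_C\frac{w(C)}{\sqrt{N(C)}}\le\liminf_{T\to\infty}\frac{R_T^\star(B)}{\sigma\sqrt T}\le\limsup_{T\to\infty}\frac{R_T^\star(B)}{\sigma\sqrt T}=O\Big(\sup_Cw(C)\Big).\tag{2}$$
Both sides come from finite-time bounds. They match whenever some cap of width comparable to $W$ has a bounded cotype number.

**Every strongly convex set.** If $K$ is $S$-strongly convex in its own norm, then for all $B,\sigma,T$, Corollary 3.2 gives
$$\Omega(S^{-3})\le\frac{R_T^\star(B)}{\min(BT,\ \sigma w\sqrt T+dB)}\le O(\sqrt S).$$
No symmetry or closeness to an ellipsoid is required. For example, take the Schatten $p$-ball of $r\times m$ matrices, with $r\le m$ and fixed $1<p\le2$. Its rate is $\sigma m\,r^{3/2-1/p}\sqrt T$.

**The exact scope of the width.** Consider all finite-dimensional subspaces of a Banach space of parameters. The bound $R_T^\star(B)\ge c\min(BT,\sigma w\sqrt T)$ holds on all of them with one constant $c>0$ if and only if the space has finite cotype (Theorem 4.1). In that case a fixed design is minimax optimal for simple regret, up to a constant, once $T\ge21d$.

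The two sides of (2) do not match for every set. Section 4 shows that no quantity that is stable under constant-factor perturbations of $K$ can determine $R_T^\star(B)$ in general.

### 1.3 Widths and cotype

A *cap* is a set $C(\theta,\varepsilon)=\{x\in K:\Delta_\theta(x)\le\varepsilon\}$ with $\varepsilon>0$. The set $K$ is itself a cap. Each cap contains a homothetic copy of $K$, so $\|\cdot\|_C$ is equivalent to $\|\cdot\|$.

A *design* is a finitely supported probability measure $\mu$ on $\mathcal X$ such that $V_\mu=\int xx^\top d\mu$ is invertible. Its mean is $\bar x_\mu$. Write $\ell_C(\Sigma)=\mathbb E\|v\|_C$ for $v\sim\mathcal N(0,\Sigma)$. The *width* of a cap is
$$w(C)=\min\{\ell_C(V_\mu^{-1}):\bar x_\mu\in C\}.$$
It measures how accurately near-optimal actions can be compared by a design that is near-optimal on average. By Lemma A.2, the minimum is attained and is at most $d$.

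With independent uniform signs $\xi_j$, define
$$\kappa_N(C)=\inf\Big\{\mathbb E\Big\|\sum_{j=1}^N\xi_ju_j\Big\|_C:\ \frac1N\sum_{j=1}^N\|u_j\|_C=1\Big\},\qquad N(C)=\min\{N:\kappa_N(C)\ge640\}.$$
Jensen's inequality gives $\kappa_N\ge1$, and grouping terms gives $\kappa_{NM}\ge\kappa_N\kappa_M$. Any bound $\kappa_N\ge1+\delta$ therefore bounds $N(C)$ in terms of $N$ and $\delta$.

A normed space has *cotype* $q<\infty$ with constant $C_q$ if $\mathbb E\|\sum\xi_ju_j\|\ge C_q^{-1}(\sum\|u_j\|^q)^{1/q}$ for all finite families. This implies $\kappa_N\ge N^{1/q}/C_q$.

Maurey and Pisier (1976) proved that a Banach space has no finite cotype if and only if it contains $\ell_\infty^r$ with distortion at most $1+\delta$, for all $r$ and $\delta>0$. In finite dimension, this says that $N(C)$ is bounded by a function of $r$ unless $(C-C)/2$ has a linear image within a factor 2 of the $r$-dimensional cross-polytope. The only obstruction in (2) is thus an embedded bandit with many arms.

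### 1.4 Related work

**Different settings.** Bubeck, Cohen and Li (2018) and Kerdreux et al. (2021) study curved action sets under adversarial bounded linear losses. That model has no additive observation noise, and its rates are different.

**Regret upper bounds.** Optimistic algorithms attain $d\sqrt T$ up to logarithms (Dani et al., 2008; Abbasi-Yadkori et al., 2011). The logarithms were recently removed for fixed compact sets (arXiv:2612.23457; Gopalan, arXiv:2612.40460). Analyses that use curvature have a leading term at least linear in $d$ (Rusmevichientong and Tsitsiklis, 2010; Abeille et al., 2025; Zhang et al., 2025).

Designs based on Gaussian width are due to Katz-Samuels et al. (2020) for identification and to Wagenmaker et al. (2021) for regret. Our phased algorithm is a variant of the latter approach, analyzed in expectation so that the leading term has no logarithm.

**Regret lower bounds.** Tight bounds are known for particular sets, including the ball and the hypercube (Rusmevichientong and Tsitsiklis, 2010; Lattimore and Szepesvári, 2020) and ellipsoids (Zhang et al., 2025). The decision-estimation coefficient of Foster et al. (2021) applies to all sets. Its upper and lower bounds differ by an estimation term, which is polynomial in $d$ here.

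**Best-arm identification.** The closest work is by Maiti, Xu and Jamieson (2026), who describe the non-adaptive sample complexity by a Gaussian width. They show that adaptivity saves only logarithmic factors on several specific sets, and that it saves a polynomial factor on another. Theorems 2.1 and 4.1 give a geometric criterion under which it saves at most a constant.

**Techniques.** Gaussian priors are a classical tool against adaptive measurements (Plaskota, 1996; Rusmevichientong and Tsitsiklis, 2010). Martingale type is known to govern full-information online learning (Srebro et al., 2011). The new step here is Lemma 2.1. It makes the signs of the posterior increments independent, so that ordinary cotype suffices.

## 2 Regret lower bound

We state one bound for the whole set and one for caps. The first applies as soon as $\kappa_N(K)>1$, which is what gives a polynomial dependence on curvature. The second is local around any given parameter. Both use Gaussian noise.

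**Theorem 2.1.** *Let $N\ge1$ and $0<\eta\le1-1/\kappa_N(K)$. For all $B>0$ and $T\ge1$,*
$$\frac{R_T^\star(B)}T\ge r_T^\star(B)\ge\min\Big(\frac{\eta^{3/2}}6\,\frac{\sigma w}{\sqrt{NT}},\ \frac{\eta^2}{96}B\Big).$$

**Theorem 2.2.** *Let $C=C(\theta_0,\varepsilon)$, and suppose that $5\varepsilon\le\sigma w(C)/\sqrt{N(C)T}$. With $A=21600$, every algorithm satisfies*
$$\sup_{\|\theta-\theta_0\|_C\le A\varepsilon}R_T(\theta)\ge\frac{T\varepsilon}{64}.$$

We use two standard facts from Lemma A.1. The function $\ell_C$ is monotone in $\Sigma$, and $\mathbb E\|v\|_C^2\le3\ell_C(\Sigma)^2$ for $v\sim\mathcal N(0,\Sigma)$.

### 2.1 Restarting an algorithm on its residual

A *probe* for $C$ is a possibly randomized rule that interacts with an unknown vector $v$. It adaptively makes a bounded number of measurements $y=x^\top v+z$, with $x\in\mathcal X$ and $z\sim\mathcal N(0,\sigma^2)$. It then outputs some $a\in(C-C)/2$. Its *gain* is $\gamma(\Sigma)=\mathbb E[a^\top v]$ when $v\sim\mathcal N(0,\Sigma)$.

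A probe with a large gain moves the posterior mean a long way. Cotype prevents this from happening many times in a row.

**Lemma 2.1 (Restart lemma).** *For every probe, every $\Sigma_0\succ0$ and every $N\ge1$, there is a matrix*
$$\Sigma=\Big(\Sigma_0^{-1}+\sigma^{-2}\sum_{x\in L}xx^\top\Big)^{-1}\tag{3}$$
*such that $\gamma(\Sigma)\le\ell_C(\Sigma_0)/\kappa_N(C)$. Here $L$ lists the actions measured in at most $N-1$ runs of the probe.*

**Proof.** Draw $v\sim\mathcal N(0,\Sigma_0)$ and set $m_0=0$. We define $N$ runs inductively. Let $\mathcal F_j$ be generated by the signs and transcripts of the first $j$ runs. A transcript includes the probe's internal randomness.

Suppose that $v\sim\mathcal N(m_{j-1},\Sigma_{j-1})$ given $\mathcal F_{j-1}$. Draw a fresh uniform sign $\xi_j$. Run the probe, with fresh noise and randomness, on
$$v_j=\xi_j(v-m_{j-1}).$$
Call the transcript $\tau_j$ and the output $a_j$.

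Given $(\mathcal F_{j-1},\xi_j)$, the vector $v_j$ has law $\mathcal N(0,\Sigma_{j-1})$. Actions and stopping decisions depend on $v_j$ only through earlier observations. By Gaussian conjugacy, $v_j\sim\mathcal N(u_j,\Sigma_j)$ given $\mathcal F_j$, where
$$\Sigma_j^{-1}=\Sigma_{j-1}^{-1}+\sigma^{-2}\sum xx^\top,\qquad u_j=\sigma^{-2}\Sigma_j\sum xy .$$
The sums range over the measurements of run $j$. The induction therefore continues with $m_j=m_{j-1}+\xi_ju_j$.

These formulas show that $\Sigma_j$ and $u_j$ are functions of $\tau_1,\dots,\tau_j$ alone. The law of $\tau_j$ given $(\mathcal F_{j-1},\xi_j)$ is a kernel $Q(\cdot\mid\Sigma_{j-1})$. The joint law of signs and transcripts is thus
$$\prod_{j=1}^N\tfrac12\,Q\big(d\tau_j\mid\Sigma_{j-1}(\tau_1,\dots,\tau_{j-1})\big).$$
No sign appears in this expression. Hence $(\xi_1,\dots,\xi_N)$ is uniform and independent of $(u_1,\dots,u_N)$.

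Since $m_N=\mathbb E[v\mid\mathcal F_N]$, Jensen's inequality and the definition of $\kappa_N$ give
$$\ell_C(\Sigma_0)\ge\mathbb E\|m_N\|_C=\mathbb E\Big\|\sum_j\xi_ju_j\Big\|_C\ge\frac{\kappa_N(C)}N\sum_j\mathbb E\|u_j\|_C .$$
The output $a_j$ is $\mathcal F_j$-measurable, so
$$\mathbb E\|u_j\|_C\ge\mathbb E[a_j^\top u_j]=\mathbb E[a_j^\top v_j]=\mathbb E\,\gamma(\Sigma_{j-1}).$$
Some realization of some $\Sigma_{j-1}$ therefore satisfies the claim. ∎

### 2.2 The whole action set

It now suffices to find a prior whose size no short list of measurements can reduce by much.

**Lemma 2.2.** *Take $N,\eta$ as in Theorem 2.1, and let $n\ge0$. Suppose that $f=\ell_K(\Sigma_0)\le\eta B/24$. Suppose also that $\ell_K(\Sigma)\ge(1-\eta/2)f$ for every $\Sigma$ of the form (3) with $|L|\le2Nn$. Then $r_n^\star(B)\ge\eta f/4$.*

**Proof.** Consider an algorithm with $n$ observations and simple regret at most $\rho$ on $\|v\|\le B$. Since $\Delta_v\le2\|v\|$, its simple regret at an arbitrary $v$ is at most $\rho+2\|v\|^2/B$.

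Build a probe as follows. Run the algorithm on $v$ to obtain $\hat x$. Run it again with negated observations, which simulates $-v$, to obtain $\hat x'$. Output $a=(\hat x-\hat x')/2$. Then
$$a^\top v=\|v\|-\tfrac12\big(\Delta_v(\hat x)+\Delta_{-v}(\hat x')\big).$$
For the matrix $\Sigma\preceq\Sigma_0$ of Lemma 2.1,
$$(1-\eta)f\ge\gamma(\Sigma)\ge\ell_K(\Sigma)-\rho-\frac{6f^2}B\ge\Big(1-\frac{3\eta}4\Big)f-\rho .$$
Thus $\rho\ge\eta f/4$. ∎

**Proof of Theorem 2.1.** Let $\mu_0$ attain $w$, and set
$$f=\min\Big(\sigma w\sqrt{\frac{\eta}{2NT}},\ \frac{\eta B}{24}\Big),\qquad n_0=\Big(\frac{\sigma w}f\Big)^2,\qquad\Sigma_0=\sigma^2(n_0V_{\mu_0})^{-1}.$$
Then $\ell_K(\Sigma_0)=f$ and $n_0\ge2NT/\eta$.

A matrix (3) equals $\sigma^2((n_0+|L|)V_\mu)^{-1}$, where the design $\mu$ is proportional to $n_0\mu_0+\sum_{x\in L}\delta_x$. If $|L|\le2NT$, the minimality of $w$ gives
$$\ell_K(\Sigma)\ge\frac{\sigma w}{\sqrt{n_0+2NT}}\ge\frac f{\sqrt{1+\eta}}\ge\Big(1-\frac\eta2\Big)f .$$
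Apply Lemma 2.2 with $n=T$, and then (1). ∎

A different prior gives the cost that remains when the noise is small.

**Proposition 2.1.** *Suppose that $K$ has nonempty interior, and take $N,\eta$ as in Theorem 2.1. For every $\sigma>0$,*
$$R_T^\star(B)\ge\frac{\eta^2B}{96}\min\Big(T,\frac{\eta d}{4N}\Big).$$

**Proof.** We use the extremal position of Lewis (1979). Let $f=\eta B/24$ and $g\sim\mathcal N(0,I_d)$. Choose $U$ maximizing $|\det U|$ subject to $\mathbb E\|Ug\|\le f$. The constraint is tight at the maximum. For any matrix $M$ and small $t>0$, maximality gives
$$\det(I+tM)^{1/d}\le\frac{\mathbb E\|U(I+tM)g\|}f\le1+\frac{t\,\mathbb E\|UMg\|}f .$$
Differentiating at $t=0$ yields $\mathbb E\|UMg\|\ge f\operatorname{Tr}(M)/d$.

Take $\Sigma_0=UU^\top$. A matrix (3) has the form $UM^2U^\top$, where $M=(I+P)^{-1/2}$ and $P\succeq0$ has rank at most $|L|$. Hence $\ell_K(\Sigma)\ge(1-|L|/d)f$.

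Lemma 2.2 now gives $r_k^\star(B)\ge\eta^2B/96$ for $k\le\eta d/(4N)$. Use (1) with $n=\min(T,\lceil\eta d/(4N)\rceil)$. ∎

### 2.3 Caps

For a cap there is an additional difficulty. An algorithm facing $\theta_0+v$ may play very informative actions far outside $C$. We stop it when it does so too often. At that point its actions already point in a direction along which $v$ is large.

**Proof of Theorem 2.2.** Write $N=N(C)$, $x_0=x^\star(\theta_0)$ and $\Delta_0=\Delta_{\theta_0}$. Let $T\rho$ be the supremum in the statement. Define
$$F(v)=\max_{x\in K}\{(x-x_0)^\top v-\Delta_0(x)\}=\Delta_{\theta_0+v}(x_0)\ge0 .$$
For every action $x$,
$$(x-x_0)^\top v=\Delta_0(x)+F(v)-\Delta_{\theta_0+v}(x).\tag{4}$$

*The probe.* Run the algorithm, adding $x_t^\top\theta_0$ to each observation so that it faces $\theta_0+v$. Measure $x_t$ and set $\lambda_t=1$ as long as $\sum_{s\le t}\Delta_0(x_s)\le T\varepsilon$.

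If this condition first fails at some $t\le T$, stop without measuring $x_t$. Choose $\lambda_t\in[0,1)$ so that $\sum_{s\le t}\lambda_s\Delta_0(x_s)=T\varepsilon$, and set all later weights to zero. In either case,
$$\tilde x=x_0+\frac1T\sum_t\lambda_t(x_t-x_0)$$
belongs to $C$. Output $a=(\tilde x-x_0)/2$.

*Its gain.* Either all weights equal one, or $\sum_t\lambda_t\Delta_0(x_t)=T\varepsilon$. By (4),
$$2a^\top v\ge\min(\varepsilon,F(v))-\frac1T\sum_t\lambda_t\Delta_{\theta_0+v}(x_t).$$
If $\|v\|_C\le A\varepsilon$, the subtracted term has expectation at most $\rho$. Otherwise we use $2a^\top v\ge-2\|v\|_C\ge\varepsilon-3\|v\|_C$. So for all $v$,
$$\mathbb E[2a^\top v\mid v]\ge\min(\varepsilon,F(v))-\rho-\frac{3\|v\|_C^2}{A\varepsilon}.\tag{5}$$

Restricting the maximum in $F$ to $C$ gives $F(v)+F(-v)\ge2\|v\|_C-2\varepsilon$. For a symmetric random vector $v$, it follows that
$$\mathbb E\min(\varepsilon,F(v))\ge\frac\varepsilon2\,\mathbb P\big(\|v\|_C\ge\tfrac32\varepsilon\big).\tag{6}$$

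*The prior.* Let $\mu_0$ attain $w(C)$. Put $n_0=(\sigma w(C)/(5\varepsilon))^2\ge NT$ and $\Sigma_0=\sigma^2(n_0V_{\mu_0})^{-1}$. Then $\ell_C(\Sigma_0)=5\varepsilon$. Lemma 2.1 gives $\Sigma$ and $L$ with
$$2\gamma(\Sigma)\le\frac{10\varepsilon}{640}=\frac{\varepsilon}{64}.$$

The list $L$ has at most $NT$ actions, and their gaps $\Delta_0$ sum to at most $NT\varepsilon$. Pad it to length $NT$ with copies of $x_0$, and add the measure $n_0\mu_0$. After normalization this is a design with mean in $C$. Padding only decreases the covariance, so
$$5\varepsilon\ge\ell_C(\Sigma)\ge\frac{\sigma w(C)}{\sqrt{n_0+NT}}\ge3\varepsilon .$$

Take $v\sim\mathcal N(0,\Sigma)$. By the Paley–Zygmund inequality, the probability in (6) is at least $1/12$. Also $\mathbb E\|v\|_C^2\le75\varepsilon^2$. Substituting in (5),
$$\frac\varepsilon{64}\ge2\gamma(\Sigma)\ge\frac\varepsilon{24}-\rho-\frac\varepsilon{96}.$$
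Thus $\rho\ge\varepsilon/64$. ∎

## 3 The SWD algorithm

### 3.1 Algorithm description

For a design $\mu$, let $G_\mu\sim\mathcal N(0,V_\mu^{-1})$. As in Section 2.3, put
$$F_\theta(v)=\max_{x\in K}\{(x-x^\star(\theta))^\top v-\Delta_\theta(x)\}.$$
This function is convex and nonnegative. The algorithm SWD (Shifted-Width Design) minimizes
$$J_{\theta,s}(\mu)=\mathbb E\,h(\theta+sG_\mu)-\bar x_\mu^\top\theta=\Delta_\theta(\bar x_\mu)+\mathbb EF_\theta(sG_\mu).$$
The first term on the right is the cost of playing the design. The second measures the estimation error in excess of the gaps. The next two lemmas are proved in Appendix A.

**Lemma 3.1.** *There is a universal constant $c_1$ such that $\min_\mu J_{\theta,s}(\mu)\le c_1sW$ for all $\theta$ and $s>0$.*

**Lemma 3.2 (Rounding).** *Let $\mu$ be a design, $c:\mathcal X\to[0,\infty)$ a bounded cost, and $n\ge d$. There is a list $L$ of at most $21n$ actions with*
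$$\sum_{x\in L}xx^\top\succeq nV_\mu,\qquad\sum_{x\in L}c(x)\le9n\int c\,d\mu+12d\sup c .$$

> **Algorithm 1: SWD.** Input: $\mathcal X$ and $\sigma$. Set $\hat\theta_0=0$. For $i=0,1,2,\dots$:
>
> 1. Set $n_i=d2^i$ and $s_i=84\sigma/\sqrt{n_i}$. Choose $\mu_i$ minimizing $J_{\hat\theta_i,s_i}$.
> 2. Round $\mu_i$ by Lemma 3.2, with $n=n_i$ and $c=\Delta_{\hat\theta_i}$. Pad the list to length $21n_i$ with $x^\star(\hat\theta_i)$, and play it.
> 3. Let $\hat\theta_{i+1}$ be the least-squares estimate from this phase alone.

The algorithm uses neither $T$ nor $\|\theta\|$. We make no claim about its running time on a general set.

### 3.2 Regret upper bound

No action is ever eliminated. An error made in one phase decays geometrically in later phases, so the analysis needs no union bound.

**Theorem 3.1.** *For every $\mathcal X$, $\theta$ and $T$, the regret of SWD satisfies*
$$R_T(\theta)=O\big(\sigma W\sqrt T+d\|\theta\|\log(2+T/d)\big).$$

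**Proof.** We may assume $T\ge d$, since otherwise $R_T\le2d\|\theta\|$. Write $x^\star=x^\star(\theta)$, $\Delta=\Delta_\theta$ and $\hat\Delta_i=\Delta_{\hat\theta_i}$. Define
$$D_i=\max_{x\in K}\Big\{|(x-x^\star)^\top(\hat\theta_i-\theta)|-\tfrac12\Delta(x)\Big\}\ge0 .$$
Then $D_0=\|\theta\|$. The quantity $(x^\star-x)^\top\hat\theta_i$ lies between $\Delta(x)/2-D_i$ and $3\Delta(x)/2+D_i$. Consequently
$$\hat\Delta_i(x^\star)\le D_i,\qquad\tfrac12\Delta(x)-D_i\le\hat\Delta_i(x)\le\tfrac32\Delta(x)+2D_i .\tag{7}$$

*Contraction of the error.* Let $e=\hat\theta_{i+1}-\theta$ and $Z_i=F_{\hat\theta_i}(12e)+F_{\hat\theta_i}(-12e)$. By the definition of $F$ and by (7),
$$12\,|(x-x^\star)^\top e|\le Z_i+\hat\Delta_i(x)+\hat\Delta_i(x^\star)\le Z_i+\tfrac32\Delta(x)+3D_i .$$
Hence $D_{i+1}\le D_i/4+Z_i/12$.

Given the past, the actions of phase $i$ are fixed. We have $e=V^{-1}\sum x_tz_t$, where $V=\sum x_tx_t^\top\succeq n_iV_{\mu_i}$. Lemma A.1(i) and (iii), followed by Lemma 3.1, give
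$$\mathbb E[Z_i\mid\text{past}]\le2\,\mathbb E_{G}F_{\hat\theta_i}(s_iG_{\mu_i})\le2c_1s_iW .$$
Since $s_i=\sqrt2\,s_{i+1}$, induction yields $\mathbb ED_i\le4^{-i}\|\theta\|+c_1s_iW$.

*Regret of a phase.* By (7), $\Delta\le2\hat\Delta_i+2D_i$ and $\sup\hat\Delta_i\le3\|\theta\|+2D_i$. By Lemmas 3.1 and 3.2, the regret of phase $i$ is at most
$$18c_1n_is_iW+24d(3\|\theta\|+2D_i)+42n_iD_i .$$
Its expectation is $O(\sigma W\sqrt{n_i}+d\|\theta\|)$. Only phases with $n_i\le T$ are started. Summing over them proves the theorem. ∎

**Corollary 3.1.** *Inequality (2) holds for every $\mathcal X$ and $B>0$.*

**Proof.** The upper bound is Theorem 3.1. For the lower bound, write a given cap as $C=C(\theta_1,1)$. Apply Theorem 2.2 with $\varepsilon=\sigma w(C)/(5\sqrt{N(C)T})$ and $\theta_0=\varepsilon\theta_1$, which describe the same cap. As $T\to\infty$, all parameters in the supremum eventually satisfy $\|\theta\|\le B$. ∎

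### 3.3 Strongly convex action sets

Suppose that $\mathcal X=K$ has nonempty interior. Let $\|\cdot\|_*$ be the dual norm of $\|\cdot\|$, whose unit ball is $(K-K)/2$. For $S\ge1$, we call $K$ *$S$-strongly convex* if
$$\Delta_\theta(x)\ge\frac{\|\theta\|}{2S}\,\|x-x^\star(\theta)\|_*^2\qquad\text{for all }\theta\text{ and }x\in K.\tag{8}$$
This condition is affine invariant. Ellipsoids satisfy it with $S=1$.

**Lemma 3.3.** *If $K$ is $S$-strongly convex, then $\kappa_3(K)\ge1+1/(16S)$ and $W\le2\sqrt S\,w$.*

**Proof.** Let $a=(x-x')/2$ with $x,x'\in K$, and let $a(\theta)=(x^\star(\theta)-x^\star(-\theta))/2$. By (8) and convexity of the squared norm,
$$\|\theta\|-a^\top\theta=\tfrac12\big(\Delta_\theta(x)+\Delta_{-\theta}(x')\big)\ge\frac{\|\theta\|}{2S}\|a-a(\theta)\|_*^2 .$$
So any $a,a'$ in the dual unit ball satisfy
$$2\|\theta\|-(a+a')^\top\theta\ge\frac{\|\theta\|}{4S}\|a-a'\|_*^2 .\tag{9}$$

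Given $u_1,u_2,u_3$, choose $a_j$ with $\|a_j\|_*=1$ and $a_j^\top u_j=\|u_j\|$. Apply (9) with $\theta=Z=\sum\xi_ju_j$, $a=\xi_1a_1$ and $a'=\xi_2a_2$.

One of $\|a_1\pm a_2\|_*$ is at least 1, so $\|a-a'\|_*\ge1$ with probability at least $1/2$. Also $\mathbb E[\|Z\|\mid\xi_1,\xi_2]\ge\|u_3\|$. Taking expectations gives
$$2\,\mathbb E\|Z\|-\|u_1\|-\|u_2\|\ge\frac{\|u_3\|}{8S}.$$
Summing the three cyclic versions proves the first claim.

For the second claim, the cap $C=C(\theta,\varepsilon)$ equals $K$ unless $\lambda=\varepsilon/(2\|\theta\|)<1$. In that case (8) gives $\|v\|_C\le2\sqrt{S\lambda}\,\|v\|$. Let $\mu_0$ attain $w$. The design $\lambda\mu_0+(1-\lambda)\delta_{x^\star(\theta)}$ has mean in $C$ and matrix at least $\lambda V_{\mu_0}$. Thus $w(C)\le2\sqrt S\,w$. ∎

On these sets a simpler algorithm removes the remaining logarithm. It follows the principle of Zhang et al. (2025) that an estimate of $\|\theta\|$ should set the length of exploration.

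> **Algorithm 2: Explore until the budget is spent.** Set $\Gamma=\sigma w\sqrt{ST}$.
>
> 1. Round a design attaining $w$ by Lemma 3.2, with $n=d$. Pad it to a block of $21d$ actions, and repeat this block.
> 2. After $2^i$ blocks, for $i=0,1,\dots$, compute the least-squares estimate $\hat\theta_i$ and put $n_i=d2^i$.
> 3. As soon as $n_i\|\hat\theta_i\|\ge\Gamma$, commit to $x^\star(\hat\theta_i)$.

**Theorem 3.2.** *On an $S$-strongly convex set, Algorithm 2 satisfies $R_T(\theta)=O(\sigma w\sqrt{ST}+d\|\theta\|)$ for all $\theta$.*

**Proof.** Assume $b=\|\theta\|>0$, and put $n^\star=\Gamma/b$. Define every $\hat\theta_i$ as if exploration never stopped, and let $e_i=\|\hat\theta_i-\theta\|$. Lemma A.1 gives
$$\mathbb Ee_i^2\le\frac{147\sigma^2w^2}{n_i}=\frac{147\,\Gamma^2}{STn_i}.\tag{10}$$

*Early commitment.* Committing when $n_i<n^\star/2$ requires $e_i\ge\Gamma/(2n_i)$. By (10), this has probability $O(n_i/T)$, and it costs at most $2bT$. These indices contribute $O(bn^\star)=O(\Gamma)$ in total.

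*Later commitment.* For $\hat x=x^\star(\hat\theta_i)$ we have $\Delta_\theta(\hat x)\le e_i\|\hat x-x^\star(\theta)\|_*$. With (8), this gives $\Delta_\theta(\hat x)\le2Se_i^2/b$. The indices with $n_i\ge n^\star/2$ therefore contribute at most
$$\sum_{i:\,n_i\ge n^\star/2}\frac{2ST\,\mathbb Ee_i^2}b=O\Big(\frac{\Gamma^2}{bn^\star}\Big)=O(\Gamma).$$

*Exploration.* The first block costs at most $42db$. Continuing from checkpoint $i$ to the next costs at most $42n_ib$. The indices with $n_i<2n^\star$ contribute $O(\Gamma)$.

If $2n^\star\le n_i\le T$, continuing requires $e_i\ge b/2$. By (10), its expected cost is $O(\Gamma^2/(Tb))$. There are at most $T/n^\star=Tb/\Gamma$ such indices, so they also contribute $O(\Gamma)$. ∎

**Corollary 3.2.** *On every $S$-strongly convex set, for all $B,\sigma,T$,*
$$\Omega\Big(\min\Big(\frac{BT}{S^2},\ \frac{\sigma w\sqrt T}{S^{3/2}}+\frac{dB}{S^3}\Big)\Big)\le R_T^\star(B)\le O\Big(\min\big(BT,\ \sigma w\sqrt{ST}+dB\big)\Big).$$

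**Proof.** By Lemma 3.3, Theorem 2.1 and Proposition 2.1 apply with $N=3$ and $\eta=1/(17S)$. Take the larger of their bounds. For the upper bound, combine Theorem 3.2 with $R_T(\theta)\le2T\|\theta\|$. ∎

## 4 Examples and the role of cotype

**Sets with many symmetries.** Suppose that a compact group of orthogonal matrices preserves $\mathcal X$ and acts irreducibly. With $\varrho=\max_{x\in\mathcal X}|x|$ and $g\sim\mathcal N(0,I_d)$,
$$w=\frac{\sqrt d}{\varrho}\,\mathbb E\|g\|.\tag{11}$$
Indeed, the orbit of a farthest point supports a design with matrix $\varrho^2I/d$. Conversely, let $M=V_\mu^{-1/2}$. The average of its conjugates under the group is $(\operatorname{Tr}M/d)I$, so convexity gives $\mathbb E\|Mg\|\ge(\operatorname{Tr}M/d)\,\mathbb E\|g\|$. Finally, $\operatorname{Tr}M/d\ge(\operatorname{Tr}V_\mu/d)^{-1/2}\ge\sqrt d/\varrho$.

Consider two families of $r\times m$ matrices. The first consists of the group-norm balls $K_p=\{\sum_i|x_i|^p\le1\}$, where the $x_i$ are the rows. The second consists of the Schatten $p$-balls with $r\le m$. Fix $1<p\le\infty$. In both families $\mathbb E\|g\|$ has order $r^{1-1/p}\sqrt m$, and $\varrho=\max(1,r^{1/2-1/p})$.

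- For $p\le2$, both norms satisfy $\|x+y\|_*^2+\|x-y\|_*^2\ge2\|x\|_*^2+2(p-1)\|y\|_*^2$ (Ball, Carlen and Lieb, 1994). This gives (8) with $S=2/(p-1)$, so Corollary 3.2 applies.
- For $p\ge2$, the parameter norms have cotype 2 with a universal constant (see Tomczak-Jaegermann, 1974, for Schatten classes). Theorems 2.1 and 3.1 apply, with $w$ of order $d$ and $W\le d$.

In both families the minimax regret for large $T$ is therefore of order
$$\sigma\,m\,r^{\min(1,\,3/2-1/p)}\sqrt T,$$
with constants depending only on $p$.

**Sharpness of the cotype factor.** At $p=1$, the set $K_1$ is the convex hull of $r$ mutually orthogonal balls. A learner can select the best ball without learning a direction in each one. Maiti, Xu and Jamieson (2026) established a polynomial advantage for adaptivity in identification. The next proposition uses the same kind of effect for regret.

**Proposition 4.1.** *Let $r\ge3$, $m=r^6$, $T=r^8$, $B=r^{5/2}$ and $\sigma=1$. On $K_1$,*
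$$\kappa_{12r}\ge2,\qquad\min(BT,w\sqrt T)\ge r^{10}\sqrt{r/3},\qquad R_T^\star(B)=O(r^{10}).$$
*Thus the factor $N^{-1/2}$ in Theorem 2.1 cannot be improved.*

**Proof.** Here $\|\theta\|=\max_i|\theta_i|$, which lies between $|\theta|/\sqrt r$ and $|\theta|$. The Euclidean Khintchine inequality $\mathbb E|\sum\xi_ju_j|\ge(\sum|u_j|^2/3)^{1/2}$ gives $\kappa_N\ge\sqrt{N/(3r)}$.

Replacing an action by a mixture of extreme points only increases $V_\mu$. We may therefore take $V_\mu$ block diagonal, with some block $V_i$ of trace at most $1/r$. Then $\operatorname{Tr}V_i^{-1}\ge m^2r$, and Lemma A.1(ii) gives $w\ge m\sqrt{r/3}$.

For the regret bound, play every coordinate vector twice. Let $y_i,y_i'\in\mathbb R^m$ be the two observations of row $i$. The statistic $Q_i=y_i^\top y_i'$ has mean $|\theta_i|^2$ and variance at most $2B^2+m\le3m$. If $\hat\imath$ maximizes $Q_i$, then
$$\mathbb E\big[\|\theta\|-|\theta_{\hat\imath}|\big]\le\mathbb E\sqrt{2\max_i\big|Q_i-|\theta_i|^2\big|}\le2(rm)^{1/4}.$$
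Now run Algorithm 2 on the Euclidean ball of row $\hat\imath$. The total regret is at most
$$4rmB+2T(rm)^{1/4}+O(m\sqrt T+mB)=O(r^{10}).$$
∎

**Remark 4.1.** For $p=1+1/\log r$ we have $K_1\subset K_p\subset eK_1$, so $w(K_p)\ge w(K_1)/e$. With the parameters above, Corollary 3.2 gives regret $\Omega(r^{10}\sqrt r/\log^2r)$ on $K_p$. A constant-factor perturbation of the action set can thus increase the minimax regret polynomially.

**The dichotomy.** Let $E$ be a Banach space. A nonzero finite-dimensional subspace $H\subset E$ defines a bandit problem with parameters in $H$ and actions in the unit ball of $H^*$. The norm $\|\theta\|$ is then the norm of $E$.

**Theorem 4.1.** *The following are equivalent.*

1. *$E$ has finite cotype.*
2. *There is $c>0$ such that $r_T^\star(B)\ge c\min(B,\sigma w/\sqrt T)$ for all $H,B,\sigma,T$.*
3. *There is $c>0$ such that $R_T^\star(B)\ge c\min(BT,\sigma w\sqrt T)$ for all $H,B,\sigma,T$.*

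**Proof.** Finite cotype gives one $N$ with $\kappa_N\ge2$ on all subspaces. Theorem 2.1 then gives statement 2, which implies statement 3 by (1).

Suppose that $E$ has no finite cotype. Every finite-dimensional normed space embeds almost isometrically in some $\ell_\infty^n$. By the Maurey–Pisier theorem, it does so in $E$ as well. For each $r$ we can thus choose $H$ whose action set, in suitable coordinates, lies between $K_1$ and $(1+1/r)K_1$.

The width of this set is at least $w(K_1)/2$. The strategy of Proposition 4.1 remains feasible, and it incurs an additional regret of at most $BT/r\le r^{10}$. Statement 3 would then force $c=O(r^{-1/2})$ for every $r$, which is impossible. ∎

For $T\ge21d$, statement 2 is matched by a fixed design. Round an optimal design with $n=\lfloor T/21\rfloor$, and recommend the greedy action for the least-squares estimate. By Lemma A.1, the simple regret is at most $2\,\mathbb E\|\hat\theta-\theta\|\le14\sigma w/\sqrt n$. It is also at most $2B$.

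## 5 Conclusion

The factor $d$ in the minimax regret on ellipsoids is a Gaussian width. The same width determines the minimax regret on all strongly convex sets, and the minimax simple regret under finite cotype. Widths of caps give upper and lower bounds on every action set, and only embedded cross-polytopes can separate them.

Three questions remain open. The first is to determine the regret when all wide caps have poor cotype. By Remark 4.1, an answer valid for all $B$ and $T$ must be sensitive to constant-factor changes of the set. The second is the optimal dependence on $S$. The third is whether the logarithm in the lower-order term of Theorem 3.1 can be removed.

## Appendix A: Proofs of auxiliary results

### A.1 Technical lemmas

The facts in the first lemma are standard. We include proofs to fix the constants.

**Lemma A.1.** *Let $\Phi$ be a convex function of polynomial growth.*

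*(i) The expectation of $\Phi$ under $\mathcal N(0,\Sigma)$ is nondecreasing in $\Sigma$.*

*(ii) For a centered Gaussian vector $G$ and any seminorm, $\mathbb E\|G\|^2\le3(\mathbb E\|G\|)^2$ and $\mathbb E\|G\|^4\le28(\mathbb E\|G\|)^4$.*

*(iii) If $z$ has independent, centered, $\sigma^2$-subgaussian coordinates and $g$ is standard Gaussian, then $\mathbb E\Phi(z)\le\mathbb E\Phi(7\sigma g)$.*

**Proof.** For (i), add an independent Gaussian vector and use Jensen's inequality.

For (ii), write $G=Mg$, and let $\Lambda$ be the Lipschitz constant of $g\mapsto\|Mg\|$. Conditioning on the component of $g$ in an extremal direction gives $\mathbb E\|G\|\ge\sqrt{2/\pi}\,\Lambda$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|G\|\le\Lambda^2$ and $\operatorname{Var}\|G\|^2\le4\Lambda^2\,\mathbb E\|G\|^2$. Both bounds follow.

For (iii), take $\sigma=1$ and replace one coordinate at a time. For centered real variables it suffices to check that $\mathbb E(\pm z-t)_+\le\mathbb E(7g-t)_+$ for $t\ge0$. The left side is at most
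$$\int_t^\infty e^{-s^2/2}ds\le\sqrt{\pi/2}\;e^{-t^2/2}.$$
Using $(u+t)^2\le2u^2+2t^2$, the right side is
$$\int_0^\infty\frac{u\,e^{-(u+t)^2/98}}{7\sqrt{2\pi}}\,du\ge\frac7{2\sqrt{2\pi}}\,e^{-t^2/49},$$
which is larger. ∎

**Lemma A.2.** *The minima defining $w(C)$ and $\min_\mu J_{\theta,s}$ are attained, and $w(C)\le d$.*

**Proof.** If singular matrices are allowed, the pairs $(\bar x_\mu,V_\mu)$ form a compact set by Carathéodory's theorem. Suppose that $V_\mu u=0$ with $u\ne0$. Then $x^\top u$ vanishes somewhere on $\mathcal X$ but not everywhere, so $\|u\|_C>0$. Hence $\ell_C(V^{-1})\to\infty$ as $V$ approaches such a singular matrix.

The same holds for $J$, because $F_\theta(v)+F_\theta(-v)\ge2\|v\|-4\|\theta\|$. Both minima are therefore attained.

For the bound we foll ow the Kiefer–Wolfowitz argument. Let $\mu$ maximize $\log\det V_\mu$ subject to $\bar x_\mu\in C$. Each $x\in C$ is the mean of a probability measure $\nu$ on $\mathcal X$, and $V_\nu\succeq xx^\top$. First-order optimality gives
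$$x^\top V_\mu^{-1}x\le\operatorname{Tr}(V_\mu^{-1}V_\nu)\le d .$$
Thus $\|V_\mu^{-1/2}g\|_C\le\sqrt d\,|g|$, and $w(C)\le d$. ∎

### A.2 Proofs for Section 3

**Proof of Lemma 3.1.** Let $\varepsilon=sW$ and $C_k=C(\theta,4^k\varepsilon)$, for $k$ from $0$ to the first index at which $C_k=K$. Let $\mu_k$ attain $w(C_k)$. Define $\mu$ by giving weight $4\cdot5^{-k-1}$ to $\mu_k$ and the remaining mass to $x^\star(\theta)$. Then $\Delta_\theta(\bar x_\mu)\le4\varepsilon$.

Put $Y_k=2\|sG_\mu\|_{C_k}$. Since $V_\mu\succeq4\cdot5^{-k-1}V_{\mu_k}$, we have $\mathbb EY_k\le5^{(k+1)/2}\varepsilon$. Splitting $K$ into $C_0$ and the shells $C_k\setminus C_{k-1}$ gives
$$F_\theta(sG_\mu)\le Y_0+\sum_{k\ge1}(Y_k-4^{k-1}\varepsilon)_+ .$$
Use $(y-a)_+\le y^4/a^3$ and Lemma A.1(ii) to obtain
$$\mathbb EF_\theta(sG_\mu)\le\sqrt5\,\varepsilon+28\,\varepsilon\sum_{k\ge1}\frac{25^{k+1}}{64^{k-1}}=O(\varepsilon).$$
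∎

**Proof of Lemma 3.2.** We use the following case of the theorem of Batson, Spielman and Srivastava (2012). If $M=\sum_jv_jv_j^\top$ with $v_j\in\mathbb R^k$, there are weights $\alpha_j\ge0$, at most $4k$ of them nonzero, such that
$$M\preceq\sum_j\alpha_jv_jv_j^\top\preceq9M .$$

Apply this to the vectors $\sqrt{\mu(x)}\,\big(x,1,\sqrt{c(x)}\big)\in\mathbb R^{d+2}$, and set $\nu(x)=\alpha_x\mu(x)$. The support of $\nu$ has at most $4(d+2)\le12d$ points. The three diagonal blocks give
$$V_\nu\succeq V_\mu,\qquad\nu(\mathcal X)\le9,\qquad\int c\,d\nu\le9\int c\,d\mu .$$
Take $\lceil n\nu(x)\rceil$ copies of each support point. The resulting list has at most $9n+12d\le21n$ actions and satisfies both inequalities. ∎
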